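# On the mesh independent number of iterations of conjugate gradient type methods in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method and its nonsymmetric counterpart GMRES are studied, in exact arithmetic, for a bounded coercive operator in complex Hilbert space. The number of iterations needed for a relative accuracy $\varepsilon\le 1/e$, in the worst case over all Galerkin subspaces and initial vectors, is determined up to an absolute constant factor. It is given by an explicit recursion involving only the higher-rank numerical ranges of the operator. Normality is not assumed, yet up to an absolute factor the worst case is attained by a normal discretization. An application is given to convection-diffusion-reaction operators.

## 1 Introduction

The convergence of the conjugate gradient method (CGM) passes through several phases, each traditionally estimated by its own condition number [1]. Axelsson and Karátson [2] carried such estimates over to operators in Hilbert space, so that the operator behind a boundary value problem could control all its discretizations at once. This approach was later extended to nonsymmetric problems, see e.g. [3, 13].

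These results are upper bounds. They leave open how many iterations are really needed uniformly over the discretizations, and which properties of the operator decide this. The question is hardest for nonnormal operators. There the eigenvalues do not determine convergence [16], and each of the standard bounds can be far from the truth [12].

We answer the question, up to an absolute constant, for every bounded coercive operator, a discretization being understood as a Galerkin projection to an arbitrary finite-dimensional subspace. The answer depends only on the higher-rank numerical ranges, and one formula covers the linear phase, the superlinear phase and the delays caused by outliers. The upper estimate applies in particular to every single matrix whose numerical range excludes the origin. The lower estimate is realized by a normal discretization, so in this worst case nonnormality costs at most an absolute factor.

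Earlier results are recalled in Section 2. The main theorem is stated in Section 3, proved in Sections 4 and 5, and applied in Section 6.

## 2 Previous estimates of the rate of convergence

Let $H\ne\{0\}$ be a complex Hilbert space. Let $B$ be a bounded operator which is *coercive*, i.e. the closure of its numerical range $W(B)$ does not contain $0$. For a finite-dimensional subspace $V$, let $B_V=P_VB|_V$, where $P_V$ is the orthogonal projection. If $H$ is the energy space of a preconditioner, then $B_V$ is the preconditioned stiffness matrix.

The GMRES residuals for $B_V$ satisfy
$$\|r^k\|=\min_{p\in\pi_k}\|p(B_V)r^0\|,$$
where $\pi_k$ consists of the polynomials of degree at most $k$ with $p(0)=1$. Let $k(B_V,\varepsilon)$ be the least $k$ such that $\|r^k\|\le\varepsilon\|r^0\|$ for all $r^0\in V$. We study
$$k^*(B,\varepsilon)=\sup_V k(B_V,\varepsilon),\qquad\text{and write}\quad L=\ln(1/\varepsilon).$$
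If $B$ is self-adjoint and positive, the same numbers count the CGM steps for the error in the energy norm, since $\|p(B_V)x\|_B=\|p(B_V)B_V^{1/2}x\|$.

**(a) The linear phase**

There holds
$$\|r^k\|/\|r^0\|\le 2\min_{p\in\pi_k}\sup_{W(B)}|p|, \tag{1}$$
see [11] for the constant and [5, 24] for explicit rates. This estimate treats a few outliers as if they filled all of $W(B)$. Bounds in terms of a sector containing the spectrum are studied in [9]. They depend on the conditioning of the eigenvectors.

**(b) The superlinear phase**

If $B-\lambda I$ is compact with singular values $s_j$, then Moret's estimate [22] gives
$$\|r^k\|/\|r^0\|\le\prod_{j=1}^k\|B_V^{-1}\|\,s_j. \tag{2}$$
Related bounds are given in [2, 3, 13]. Blechta [7] extended (2) to compact perturbations of any operator for which GMRES converges linearly at each step.

**(c) Outlying eigenvalues**

Let $B$ be self-adjoint and positive, with min-max values $\lambda_1^-\le\lambda_2^-\le\dots$ from below and $\lambda_1^+\ge\lambda_2^+\ge\dots$ from above. The method of Axelsson and Lindskog [4] yields, whenever $\lambda_l^-\le\lambda_m^+$,
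$$k^*(B,\varepsilon)\le C\Big[m+\Big(\frac{\lambda_m^+}{\lambda_l^-}\Big)^{1/2}\Big(L+l+\sum_{j<l}\ln\frac{\lambda_l^-}{\lambda_j^-}\Big)\Big]. \tag{3}$$
For sequences of symmetric matrices with a limiting eigenvalue distribution, asymptotic results were obtained by potential theory in [6]. The mesh independence of (3) rests on the spectral theorem and on interlacing, and both fail for nonnormal operators.

## 3 The number of iterations in Hilbert space

The *rank-$j$ numerical range* [10] is the set of $z\in\mathbb C$ such that $B_V=zI$ for some $j$-dimensional $V$. We denote its closure by $\Lambda_j(B)$. Thus $\Lambda_1(B)=\overline{W(B)}$, and in the self-adjoint case $\Lambda_j(B)=[\lambda_j^-,\lambda_j^+]$. For a matrix, $\Lambda_j(B)$ is the intersection over $t$ of the half-planes in which $\operatorname{Re}(e^{\mathrm it}z)$ is at most the $j$th largest eigenvalue of $\operatorname{Re}(e^{\mathrm it}B)$ [21].

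**Proposition 1** (see [21, 26] and [20]). *The sets $\Lambda_j(B)$ are convex. Every subspace of dimension $3j-2$ contains a $j$-dimensional subspace $V$ such that $B_V$ is a multiple of the identity.*

These results for matrices pass to operators by finite-dimensional compression.

**Definition 1** A *chain* $\Lambda$ is a sequence $\Lambda_1\supset\Lambda_2\supset\dots$ of compact convex subsets of $\mathbb C\setminus\{0\}$ with $\Lambda_1\neq\emptyset$. We put
$$d_j=\min_{\Lambda_j}|z|,\qquad R_j=\max_{\Lambda_j}|z|,\qquad \delta_j=\operatorname{diam}\Lambda_j,$$
and $d_j=\infty$ if $\Lambda_j$ is empty.

**Definition 2** Let $\Lambda$ be a chain and $L\ge1$. Put $\rho_i=2^id_1$ and $y_0=L$. For $i=0,1,\dots$ let
$$n_i=\#\{j:d_j\le\rho_i\}\le\infty,\qquad j_i=\min(y_i,n_i),\qquad K_i=\Lambda_{\lceil j_i\rceil}.$$
Let $\alpha_i$ be the opening of the smallest sector with vertex $0$ containing $K_i\cap\{|z|=\rho_i\}$, with $\alpha_i=0$ if this set is empty. Set
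$$\gamma_i=\frac{\pi}{2\pi-\alpha_i},\qquad y_{i+1}=y_i+(2^{\gamma_i}-1)\,j_i. \tag{4}$$
Writing $y(R)=y_i$ for $\rho_i\le R<\rho_{i+1}$, we define
$$\Gamma(\Lambda,L)=\min_{m\ge1}\Big\{m+\frac{y(R_m)}{\ln(8R_m/\delta_m)}\Big\}. \tag{5}$$
The fraction is read as $0$ if $\Lambda_m$ has at most one point.

At most $\log_2(R_1/d_1)$ steps of (4) enter into (5).

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $B$ be bounded and coercive, let $0<\varepsilon\le1/e$, and let $\Lambda$ be a chain.*

*(1) If $\Lambda_j(B)\subset\Lambda_j$ for all $j$, then $k(B_V,\varepsilon)\le C\,\Gamma(\Lambda,L)$ for every $V$.*

*(2) If $\Lambda_j\subset\Lambda_j(B)$ for all $j$, then there is a $V$ such that $B_V$ is normal and $k(B_V,\varepsilon)\ge c\,\Gamma(\Lambda,L)$.*

*In particular,*
$$c\,\Gamma(\Lambda(B),L)\le k^*(B,\varepsilon)\le C\,\Gamma(\Lambda(B),L).$$

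**Remark 1** The idea behind (4) is that $y_i$ measures $\ln(|p|/\varepsilon)$ on the circle $|z|=\rho_i$, for a residual polynomial $p$. About $y_i$ eigenvalues suffice to keep such a polynomial small along a continuum, and a discretization can place a comparable number of eigenvalues anywhere in $\Lambda_{\lceil y_i\rceil}$. The Phragmén–Lindelöf principle then forces growth of order $\gamma_i$. If only $n_i<y_i$ eigenvalues are available at this radius, each of them costs one zero of $p$.

We now fix some notation for the proofs. The letters $c,C$ denote positive absolute constants. Multiplying $B$ and $\Lambda$ by a scalar, we assume that $1$ is the point of $\Lambda_1$ nearest to $0$. Then $\rho_i=2^i$ and $\Lambda_1\subset\{\operatorname{Re}z\ge1\}$. We have $1/2\le\gamma_i\le1$ and
$$j_i/3\le y_{i+1}-y_i\le j_i,\qquad y_{i+1}\le2^{\gamma_i}y_i\quad(\text{with equality if }n_i\ge y_i). \tag{6}$$

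The sets $K_i$ decrease, and $K_i$ meets the disc $|z|\le2^i$. Let $i_*\ge1$ be the first index with $K_i\subset\{|z|<2^i\}$. For $i<i_*$ put
$$a_i^\pm=\max\{\pm\arg z:z\in K_i,\ |z|=2^i\},\qquad b_i^\pm=\max\{\pm\arg z:z\in K_i,\ |z|\ge2^i\},$$
and let $\Delta_i^\pm=b_i^\pm-a_i^\pm$, $b_i=b_i^++b_i^-$, $\Delta_i=\Delta_i^++\Delta_i^-$. Then $\alpha_i=b_i-\Delta_i$ and $0\le b_i\le\pi$. The sequences $b_i^\pm$ are nonincreasing, which will keep the errors made at different radii from accumulating.

**Remark 2** Omitting from (5) all $m$ with $R_m\ge2^{i_*+1}$ changes $\Gamma$ by a factor of at most $9$. Indeed, the term with $m_*=\lceil j_{i_*}\rceil$ is retained and is at most $3y_{i_*}$. An omitted $m$ is less than $m_*$, so $d_m\le2^{i_*}\le R_m/2$ and $\delta_m\ge R_m/2$. Hence its term is at least $y_{i_*}/3$.

## 4 The upper estimate

In this section $\Lambda_j(B)\subset\Lambda_j$ for all $j$. We convert slow convergence into a nonnegative subharmonic function of large mass, locate this mass, and then bound the growth of the function. For earlier uses of function theory in the study of Krylov methods see [23].

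### 4.1 Reduction to a subharmonic function

**Definition 3** A matrix $S$ is *subordinate* to $\Lambda$ if $\operatorname{Re}S\ge I$ and, for every $j$,

(i) each subspace of dimension $3j-1$ contains a unit vector $x$ with $\langle Sx,x\rangle\in\Lambda_j$;

(ii) each subspace of dimension $3j-2$ contains a unit vector $x$ with $|\langle Sx,x\rangle|\ge d_j$.

**Lemma 1** *Suppose that $\|r^k\|>\varepsilon\|r^0\|$ for some $V$, some $r^0\in V$ and some $k\ge1$. Then there is a compactly supported measure $\nu$, which is an average of eigenvalue counting measures of subordinate $k\times k$ matrices, such that*
$$v(z):=L+\ln4+\int\ln|1-z/\lambda|\,d\nu(\lambda)\ge0\qquad(z\in\mathbb C).$$

PROOF. Let $\|r^0\|=1$ and $w=r^k/\|r^k\|$. Since $r^k\ne0$ and $B_V$ is invertible, the span of $r^0,\dots,B_V^kr^0$ has dimension $k+1$. Let $G$ be the compression of $B$ to this span. Then $\langle r^0,w\rangle=\|r^k\|$, and $\langle G^lr^0,w\rangle=0$ for $1\le l\le k$. Hence $\langle(I-zG^{-1})^{-1}r^0,w\rangle=O(z^{-k-1})$ as $z\to\infty$. Multiplying by $\det(I-zG^{-1})$ gives a bounded polynomial, so
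$$\langle\operatorname{adj}(I-zG^{-1})\,r^0,w\rangle=\|r^k\|\qquad(z\in\mathbb C). \tag{7}$$

Let $g_t=r^0+e^{\mathrm it}w$, which vanishes for at most one $t\in[0,2\pi)$. Let $S_t$ be the inverse of the compression of $G^{-1}$ to $g_t^\perp$. These inverses exist and are uniformly bounded, since $\operatorname{Re}G^{-1}>0$. The cofactor formula gives
$$\langle\operatorname{adj}(I-zG^{-1})\,g_t,g_t\rangle=\|g_t\|^2\det(I-zS_t^{-1}).$$
The left side is a trigonometric polynomial in $t$ of degree one. By (7), its coefficient of $e^{-\mathrm it}$ is $\|r^k\|$. By Jensen's inequality, the mean of the logarithm of its modulus is at least $\ln\|r^k\|>-L$. Since $\|g_t\|^2\le4$, averaging the eigenvalue counting measures of $S_t$ over $t$ yields $v\ge0$.

It remains to show that $S=S_t$ is subordinate. For $x\perp g_t$ let $u=G^{-1}Sx$. The projection of $u$ to $g_t^\perp$ is $x$. Thus $x\mapsto u$ is injective, $\|u\|\ge\|x\|$, and
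$$\langle Sx,x\rangle=\langle Sx,u\rangle=\langle Bu,u\rangle.$$
This gives $\operatorname{Re}S\ge I$ and, by Proposition 1, property (ii). Further, $u=x$ on the subspace $\{x:u\perp g_t\}$, which has codimension at most one. This gives (i). $\square$

The function $v$ is positive and harmonic in the left half-plane. Harnack's inequality and $|1+\rho/\lambda|^2\ge1+\rho^2/|\lambda|^2$ yield
$$v(-\rho)\le v(-\tau\rho)\le\tau\,v(-\rho),\qquad\nu(|\lambda|\le\rho)\le3\,v(-\rho)\qquad(\rho>0,\ \tau\ge1). \tag{8}$$

### 4.2 The eigenvalues of a subordinate matrix

The next two lemmas take the place of interlacing. Sums over $\lambda$ run over the eigenvalues of $S$ with multiplicity. We use Weyl's inequality $\sum\ln_+|\lambda_N(X)|\le\sum\ln_+s_N(X)$. The majorization of arguments in part (c) below is known, see [14], and the use of a Schur basis is similar to [17].

**Lemma 2** *Let $S$ be a subordinate $k\times k$ matrix.*

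*(a) $\#\{\lambda:|\lambda|\le\rho\}\le22\,\#\{j:d_j\le2\rho\}$.*

*(b) If $z_m\in\Lambda_m$, $\delta>0$ and $\delta_m\le\delta\le2R_m$, then*
$$\sum_\lambda\ln\frac{\max(|\lambda-z_m|,\delta)}{|\lambda+16R_m|}\le(18m-k)\ln\frac{8R_m}{\delta}.$$

*(c) Let $\operatorname{Re}z_0\le0$. Let either $F(z)=(\arg(z-z_0)-\beta)_+$ with $\beta\in\mathbb R$, or $F(z)=\ell(z)_+/|z-z_0|^2$ with $\ell$ a real affine function and $\ell(z_0)\ge0$. Then, with $\max_\emptyset F=0$,*
$$\sum_\lambda F(\lambda)\le\sup_{\operatorname{Re}z>0}F+3\sum_j\max_{\Lambda_j}F.$$

PROOF. (a) Let $n=\#\{j:d_j\le2\rho\}<\infty$. By (ii), at most $3n$ singular values of $S$ are $\le2\rho$. Also $\|(S+\rho)x\|^2\ge\|Sx\|^2+\rho^2\|x\|^2$. So $\sqrt5\rho(S+\rho)^{-1}$ has norm at most $\sqrt5$, and at most $3n$ of its singular values exceed $1$. Weyl's inequality bounds the count by $3n\ln\sqrt5/\ln(\sqrt5/2)\le22n$.

(b) By (i), each of $\pm\operatorname{Re}(S-z_m)$ and $\pm\operatorname{Im}(S-z_m)$ has fewer than $3m$ eigenvalues above $\delta$. So $S-z_m$ is the sum of a matrix of norm $\le2\delta$ and one of rank $\le12m$. Put $\tau=\delta/(8R_m)\le1/4$ and $X=(S-z_m)(S+16R_m)^{-1}$. Then $\|X\|\le2$, and at most $12m$ singular values of $X$ exceed $\tau$. Weyl's inequality for $X/\tau$ bounds the required sum by
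$$k\ln\tau+12m\ln(2/\tau)\le(18m-k)\ln(1/\tau).$$

(c) In the first case, let $\mu_1\ge\dots\ge\mu_k$ be the max-min values of $\arg\langle Xx,x\rangle$, where $X=S-z_0$. They are the arctangents of the eigenvalues of the pencil $(\operatorname{Im}X,\operatorname{Re}X)$. We have $\sum\mu_N=\sum\arg(\lambda-z_0)$, since both sides are continuous branches of $\arg\det X$ on the convex set $\operatorname{Re}X>0$ which vanish at $I$. Apply this identity on an invariant subspace belonging to the eigenvalues with $F(\lambda)>0$. Restriction does not increase the max-min values, so
$$\sum_\lambda F(\lambda)\le\sum_N(\mu_N-\beta)_+.$$

In the second case, write $\ell(z)=\ell(z_0)+\operatorname{Re}(a(z-z_0))$ and $X=(S-z_0)^{-1}$. In a Schur basis of $S$, the diagonal entries of the Hermitian matrix $\ell(z_0)X^*X+\operatorname{Re}(aX^*)$ are at least $\ell(\lambda)/|\lambda-z_0|^2$. Hence $\sum F(\lambda)$ is at most the sum of its positive eigenvalues. Its eigenvalues are the max-min values, over unit vectors $x$, of
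$$\ell(\langle Sx,x\rangle)/\|(S-z_0)x\|^2,$$
and this quotient is at most $F(\langle Sx,x\rangle)$.

In both cases the term with $N=1$ is at most $\sup F$. By (i), the terms with $N=3j-1,3j,3j+1$ are at most $\max_{\Lambda_j}F$. $\square$

**Lemma 3** *Let $S$ be subordinate, $\rho>0$ and $r=2^{10}\rho$. Suppose that $\Lambda_J$ meets the circle $|z|=r$ and that $d_J\le r/2$. Let $b$ and $b-\Delta$ be the maxima of $\arg z$ on $\Lambda_J\cap\{|z|\ge r\}$ and on $\Lambda_J\cap\{|z|=r\}$, and assume $\Delta\le2^{-20}$. Put*
$$x_j=\max_{z\in\Lambda_j}\ \min(1,|z|/\rho)\,(\arg z-b)_+.$$
*Then*
$$\sum_{\rho\le|\lambda|\le4\rho}(\arg\lambda-b-4x_J+64\Delta)_+\le C\Big(1+J\Delta+\sum_{j\le J}x_j\Big).$$

PROOF. We pass to the variable $e^{-\mathrm ib}z/\rho$, again called $z$. Then $r=2^{10}$, and the right half-plane becomes $\Pi=\{|\arg z+b|<\pi/2\}$. Put $x(z)=\min(1,|z|)(\arg z)_+$.

It suffices to find a function $F$ as in Lemma 2(c) with three properties:

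- $F=0$ on $\Lambda_J$;
- $F\le C(x+\Delta)$ on $\Pi$;
- $F\ge c(\arg z-4x_J+64\Delta)_+$ on $\Pi\cap\{1\le|z|\le4\}$.

We use the elementary inequalities
$$(\arg(1+z))_+\le2x(z),\qquad(\arg(1+z))_+\ge\tfrac12(\arg z)_+\quad\text{if }|z|\ge1. \tag{9}$$
If $\Delta=0$, they show that $F=(\arg(1+z)-2x_J)_+$ will do.

Let $\Delta>0$. Then $\Lambda_J$ contains $w=re^{-\mathrm i\Delta}$ and a real point $\zeta>r$. Every $z\in\Lambda_J$ with $|z|<r$ has $\operatorname{Im}z\le\operatorname{Im}w$, since otherwise the segment $[z,\zeta]$ would cross the circle at an argument above $-\Delta$. Consequently $\operatorname{Im}z\le0$ on $\Lambda_J$, and $w$ is the highest point of $\Lambda_J$ on its vertical line. As $\Lambda_J$ has points on both sides of that line, it has an upper supporting line at $w$ of finite slope $s$, and $s>0$ because of $\zeta$. Thus
$$\operatorname{Im}z+r\sin\Delta+s(r\cos\Delta-\operatorname{Re}z)\le0\quad\text{on }\Lambda_J.$$
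Put $\eta=2^9\Delta\le r\sin\Delta$. A convex combination of the last inequality and $\operatorname{Im}z\le0$ gives
$$\ell(z):=\operatorname{Im}z+\eta-\sigma\operatorname{Re}z\le0\quad\text{on }\Lambda_J,\qquad\text{where }0<\sigma\le\eta/8.$$
For $1\le|z|\le4$ we have $\ell(z)\ge|z|(\sin\arg z+\eta/8)$. Hence
$$\ell(z)_+\ge\tfrac12(\arg z+64\Delta)_+\qquad(1\le|z|\le4,\ \arg z\le\pi/2). \tag{10}$$

If $b\ge0$, take $z_0=-e^{-\mathrm ib}$ and $F=\ell_+/|z-z_0|^2$. Here $\ell(z_0)\ge0$. On $\Pi$ we have $\arg z\le\pi/2$ and $|z-z_0|^2\ge1+|z|^2$. Thus $F\le x+2\eta$, and (10) gives the lower bound.

If $b<0$, take $z_0=-1-\mathrm i(\eta+\sigma)$, so that $\ell(z_0)=0$ and $z_0\notin\Pi$. Let $\psi(z)=\arg(z-z_0)-\arctan\sigma$ and $F=\psi_+$. On $\Pi$ we have $|\psi|<\pi$ and
$$\ell=(1+\sigma^2)^{1/2}|z-z_0|\sin\psi.$$
So $F=0$ on $\Lambda_J$, and (10) gives the lower bound where $\arg z\le\pi/2$. If $\arg z>\pi/2$ and $|z|\ge1$, then $\arg(z-z_0)\ge\pi/4$ and $F\ge1/2$.

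For the upper bound, if $|1+z|\ge1/2$, then $|\arg(z-z_0)-\arg(1+z)|\le C\eta$ and (9) applies. At the remaining points of $\Pi$ we have $x(z)\ge1$. $\square$

### 4.3 The growth of the subharmonic function

From now on $v$ and $\nu$ are those of Lemma 1. By averaging, Lemmas 2 and 3 hold for $\nu$.

**Lemma 4** *Let $\varphi^\pm:\mathbb R\to[-2,\pi/2]$ be smooth and equal to $\pi/2$ outside $[u_0,u_1]$, with first and second derivatives bounded by an absolute constant. Put $\theta=2\pi-\varphi^+-\varphi^-$ and*
$$E(u)=\exp\int_u^{u_1}\Big(\frac\pi\theta+|(\varphi^+)'|^2+|(\varphi^-)'|^2\Big).$$
*Then*
$$v(-e^{u_1})\le CE(u_0)\,v(-e^{u_0})+C\sum_\pm\int E(\ln|\lambda|)\,\big(\pm\arg\lambda-\varphi^\pm(\ln|\lambda|)\big)_+\,d\nu(\lambda).$$

PROOF. Let $\Phi$ map the strip
$$\Sigma=\{u+\mathrm it:\varphi^+(u)<t<2\pi-\varphi^-(u)\}$$
conformally onto $\{0<\operatorname{Im}\Phi<\pi\}$, preserving the two ends. Let $\zeta,\zeta'\in\Sigma$ have real parts $u\le u'$, and let $\psi$ be the ordinate of the midline of $\Sigma$. The distortion inequalities of Ahlfors and Warschawski [25] state that
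$$\pi\int_u^{u'}\frac1\theta-4\pi\le\operatorname{Re}\big(\Phi(\zeta')-\Phi(\zeta)\big)\le\pi\int_u^{u'}\frac{1+\psi'^2+\theta'^2/12}{\theta}+C.$$
The first requires $\int_u^{u'}1/\theta>2$. The constant in the second depends only on the bound for the slopes. Put $\Psi=e^\Phi$ and $w_1=\Psi(u_1+\mathrm i\pi)$. Since $\theta\ge\pi$, the second inequality gives
$$|w_1/\Psi(\zeta)|\le CE(\operatorname{Re}\zeta)\qquad(\operatorname{Re}\zeta\le u_1). \tag{11}$$
By the first, there is an absolute constant $C_1$ such that $w_0=\Psi(u_0-C_1+\mathrm i\pi)$ satisfies $|\Psi(\zeta)|\ge2|w_0|$ whenever $\operatorname{Re}\zeta\ge u_0$.

The function $\operatorname{Im}\Phi$ is bounded, harmonic and constant on each boundary curve. A barrier at an exterior tangent disc gives $\sin\operatorname{Im}\Phi(\zeta)\le C\operatorname{dist}(\zeta,\partial\Sigma)$. Comparison with linear functions of $t$ gives $\sin\operatorname{Im}\Phi\ge c$ on the line $t=\pi$.

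Transplant $v(e^\zeta)$ by $\Psi$ to the upper half-plane and add the Green potential of its Riesz measure. The result is a harmonic majorant $h\ge0$. By Harnack's inequality,
$$v(-e^{u_1})\le h(w_1)\le C|w_1/w_0|\,h(w_0).$$

The Riesz measure lies at the points $\zeta=\ln\lambda$ with $\arg\lambda>\varphi^+$, and $\zeta=\ln\lambda+2\pi\mathrm i$ with $-\arg\lambda>\varphi^-$. These have $\operatorname{Re}\zeta\in[u_0,u_1]$, and their distance to $\partial\Sigma$ is at most $\pm\arg\lambda-\varphi^\pm$. At $w=\Psi(\zeta)$, the Green function with pole $w_0$ is at most
$$2\operatorname{Im}w_0\operatorname{Im}w/|w-w_0|^2\le8|w_0/w|\sin\arg w.$$
Inserting this into $h(w_0)$ and using (11) and (8) proves the lemma. $\square$

**Proposition 2** *There holds $v(-2^i)\le Cy_i$ for $0\le i<i_*$.*

PROOF. Let $Q=\max_{i<i_*}v(-2^i)/y_i\ge1$. We show that $Q\le C\sqrt Q$. Let $T\ge21$ be an absolute integer, fixed below. Call $i<i_*$ *free* if $i\ge T$ and $n_{i-T}\ge y_i$.

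(i) Let $i$ not be free, and put $p=\max(i-T,0)$. By (8) and Lemma 2(a),
$$\nu(|\lambda|\le2^{l-1})\le C\min(Qy_l,n_l)\qquad(1\le l\le p).$$
Since $v\ge0$ is subharmonic, $v(-2^{p-2})$ is at most three times the mean of $v$ on $|z|=2^{p-1}$. Jensen's formula gives
$$v(-2^{p-2})\le CL+C\sum_{l=1}^p\min(Qy_l,n_l).$$
By (6), the terms with $n_l\le y_l$ sum to at most $3y_i$. Each other term is at most $(Qy_ly_i)^{1/2}$, because $n_l\le n_p<y_i$, and for such a term $y_{l+1}\ge\sqrt2y_l$. Summing the geometric series and using (8), we get
$$v(-2^i)\le C2^T\sqrt Q\,y_i. \tag{12}$$

(ii) Let $t$ be free, and let $s<t$ be the last index before $t$ which is not free. We prove that
$$v(-2^t)/y_t\le C\big(v(-2^s)/y_s+1\big). \tag{13}$$
Together with (12), this gives $Q\le C\sqrt Q$.

Let $s<i\le t$. Then $y_{i+1}=2^{\gamma_i}y_i$, and $K_i=\Lambda_J$ with $J=\lceil y_i\rceil$. This set contains a point of modulus at most $2^{i-T}$. Joining it to the points at which $b_i^\pm$ are attained shows that $\Delta_i^\pm\le2^{1-T}$. Hence Lemma 3 applies with $r=2^i$, and so does its mirror image in the real axis.

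To estimate the numbers $x_j$ of that lemma, put $\beta_{i,h}=b_{i-h}-b_i$ for $0\le h<i-s$, and $\beta_{i,h}=\pi$ for $h\ge i-s$. Let
$$\xi_i=\sum_{h\ge1}2^{-h/2}\beta_{i,h}.$$
Monotonicity of $b_i$ gives $\sum_i\beta_{i,h}\le2\pi h$, whence $\sum_i\xi_i\le C$.

For $z\in\Lambda_j$, let $h\ge0$ be the least integer such that either $h=i-s$, or both $j\ge y_{i-h}$ and $|z|\ge2^{i-h}$. Then $\pm\arg z-b_i^\pm\le\beta_{i,h}$. If $h\ge1$, minimality gives $j<y_{i-h+1}\le2^{(1-h)/2}y_i$ or $|z|<2^{i-h+1}$. Thus, for either sign,
$$x_j\le\sum_{h\ge1}\beta_{i,h}\Big(2^{11-h}+\mathbf 1\big[j<2^{(1-h)/2}y_i\big]\Big).$$
It follows that $4x_J\le C_2\xi_i$ and $\sum_{j\le J}x_j\le Cy_i\xi_i$, with constants independent of $T$. Also $y_i\xi_i\ge1$, since $y_i\ge2^{(i-s-1)/2}$. Setting
$$\vartheta_i^\pm=\min\big(\pi/2,\ b_i^\pm+C_2\xi_i-64\Delta_i^\pm\big),$$
we obtain from Lemma 3
$$\int_{2^{i-10}\le|\lambda|\le2^{i-8}}(\pm\arg\lambda-\vartheta_i^\pm)_+\,d\nu\le Cy_i(\xi_i+\Delta_i). \tag{14}$$

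Put $\vartheta_i^\pm=\pi/2$ for all other integers $i$. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. We apply Lemma 4 to
$$\varphi^\pm(u)=\sum_i\vartheta_i^\pm\,\chi(u/\ln2-i+9),\qquad u_0=(s-9)\ln2,\quad u_1=(t-8)\ln2.$$

The function $\gamma(\alpha)=\pi/(2\pi-\alpha)$ is convex, and its derivative lies in $[1/16,1]$ on $[-1/2,\pi]$. Since $-1/2\le\vartheta_i^++\vartheta_i^-\le\alpha_i+2C_2\xi_i-63\Delta_i$, we have
$$\gamma(\vartheta_i^++\vartheta_i^-)\le\gamma_i+C\xi_i-3\Delta_i\qquad(s<i\le t).$$
By convexity, the integral of $\pi/\theta$ over $[(i-10)\ln2,u_1]$ is at most $C+\ln2\sum_{l=i}^t(\gamma_l-3\Delta_l)$. The integral of the squared derivatives over the same interval is at most
$$C\sum_\pm\sum_{l=i-1}^t(\vartheta_{l+1}^\pm-\vartheta_l^\pm)^2\le C+C\sum_{l=i}^t\Delta_l^2\le C+\sum_{l=i}^t\Delta_l.$$
The last inequality holds once $T$ is large, and this fixes $T$. As $3\ln2>2$, we conclude that
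$$E(u)\le C\,\frac{y_t}{y_i}\exp\Big(-\sum_{l=i}^t\Delta_l\Big)\qquad\big((i-10)\ln2\le u\le u_1\big).$$

Each $\varphi^\pm(u)$ is a convex combination of two consecutive $\vartheta_i^\pm$. So Lemma 4, (14) and (8) give
$$\frac{v(-2^t)}{y_t}\le C\frac{v(-2^s)}{y_s}+C\sum_{i=s+1}^t(\xi_i+\Delta_i)\exp\Big(-\sum_{l=i}^t\Delta_l\Big).$$
The last sum is at most $\sum\xi_i+\int_0^\infty e^{-x}dx\le C$. This proves (13). $\square$

PROOF OF THEOREM 1(1). Let $k$ be as in Lemma 1. If $\Lambda_m$ is empty, then $k<3m$ by (i) of Definition 3. Otherwise, the mean of $v$ over the circle $|z-z_m|=\delta$ is nonnegative, and it equals $v(-16R_m)$ plus the average of the sums in Lemma 2(b). Taking $\delta=\delta_m$, or letting $\delta\to0$ if $\delta_m=0$, we get
$$k\le18m+\frac{v(-16R_m)}{\ln(8R_m/\delta_m)}.$$
If $R_m<2^{i_*+1}$, then $v(-16R_m)\le Cy(R_m)$ by Proposition 2 and (8). Remark 2 now gives $k\le C\Gamma$. Since $\Gamma\ge1$, the assertion follows. $\square$

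## 5 The lower estimate

In this section $\Lambda_j\subset\Lambda_j(B)$ for all $j$. Call a finite sequence $z_1,z_2,\dots$ *admissible* if $z_N\in\Lambda_{3N-2}$ for all $N$.

### 5.1 Normal discretizations

The inductive construction below is familiar from the theory of the essential numerical range, cf. [8].

**Lemma 5** *If $(z_N)$ is admissible and $\min_{p\in\pi_k}\max_N|p(z_N)|>\varepsilon$, then $k(B_V,\varepsilon)>k$ for some $V$ with $B_V$ normal.*

PROOF. There are more than $k$ distinct points $z_N$, so the strict inequality survives small perturbations of them. We may therefore assume that $B_{V_N}=z_NI$ for some subspace $V_N$ of dimension $3N-2$. Choose successively unit vectors $x_N\in V_N$ orthogonal to $x_l$, $Bx_l$ and $B^*x_l$ for all $l<N$. These are only $3N-3$ conditions. On the span $V$ of these vectors, $B_V=\operatorname{diag}(z_N)$. For a normal matrix, the worst-case residual ratio equals the min-max value on the spectrum [15, 19]. $\square$

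### 5.2 The growth of the residual polynomial

We use the Carleman–Tsuji inequality [18, §8.1]. Let $w\ge0$ be continuous and subharmonic in $\mathbb C$. Let $\theta(\rho)$ be the angular length of the longest arc of $|z|=\rho$ on which $w>0$, with $\theta(\rho)=\infty$ if $w>0$ on the whole circle. If $w$ does not vanish identically on $|z|=r$, then
$$\max_{|z|=R}w\ge c\,\max_{|z|=r}w\cdot\exp\Big(\pi\int_{2r}^{R/2}\frac{d\rho}{\rho\,\theta(\rho)}\Big)\qquad(R>4r). \tag{15}$$

Let $T$ be a new absolute integer, fixed below, and let $1\le t\le i_*-2$. For $1\le i\le t$, let $J_i$ be the largest power of $2$ not exceeding $j_i$. Call $i$ *active* if it is among the first $T$ indices at which this sequence takes the value $J_i$. Then
$$\sum_{l\le i,\ l\text{ active}}J_l\le2TJ_i. \tag{16}$$
Put $\mu_i=\lfloor J_i/(24T)\rfloor$ for active $i$, and $\mu_i=0$ otherwise. By convexity, the set
$$E_i=K_i\cap\{2^i\le|z|\le2^{i+1}\}$$
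contains a segment of length $2^i$. Let $Z_i$ be a system of $\mu_i$ Fekete points of $E_i$, i.e. points maximizing the product of their mutual distances. Their fundamental Lagrange polynomials are bounded by $1$ on $E_i$.

**Proposition 3** *There are absolute integers $T$ and $C_0$ with the following property. If $f$ is a polynomial with $f(0)=0$, $|f'(0)|\ge e^{C_0L}$ and $|f|\le1$ on $Z_1\cup\dots\cup Z_t$, then*
$$\max_{|z|=2^{t+4}}\ln|f|\ge cy_t.$$

PROOF. Until the last line, the constants $c,C$ do not depend on $T$ or $C_0$. Put
$$Y_i=\max_{|z|=2^{i+4}}\ln|f|,\qquad D_i=Y_i-Y_{i-1}.$$
Then $Y_0\ge C_0L$. By Schwarz's lemma $D_i\ge\ln2$, and by the three circles theorem $D_i$ is nondecreasing.

If $\mu_i\ge1$, interpolate $f$ at $Z_i$. Hermite's formula on $|z|=2^{i+4}$ bounds the remainder on $E_i$ by $\frac87(\frac27)^{\mu_i}e^{Y_i}$. Hence
$$|f|\le\mu_i+e^{Y_i-\mu_i}\quad\text{on }E_i. \tag{17}$$
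Call $i$ *low* if $Y_i<\mu_i$, and *high* otherwise. Low indices are active, and the index $1$ is high if $C_0\ge2$. We prove by induction that
$$D_i\ge c_1J_i/T\quad\text{for every high }i. \tag{18}$$

(i) Let $i$ be high and active. If $\mu_i=0$, then (18) follows from $D_i\ge\ln2$. Otherwise (17) gives
$$|f|\le(\mu_i+1)e^{Y_i-\mu_i}\le e^{Y_i-\mu_i/4}\quad\text{on }E_i.$$
In the disc $|z|<2^{i+4}$, the segment contained in $E_i$ has harmonic measure at least $c$ at every point of $|z|=2^{i-1}$. The two constants theorem gives $5D_i\ge Y_i-Y_{i-5}\ge c\mu_i$. This proves (18) for active $i$ and fixes $c_1$.

(ii) Assume (18) for all indices up to $i$, and let $s\le i$ be the last high index. We show that
$$Y_i\ge cT^{-2}\,2^{(i-a)/2}\,y_a\qquad(s\le a\le i). \tag{19}$$
By (6), (16) and (18),
$$y_s\le2L+2\sum_{l\le s,\ l\text{ high}}J_l+4TJ_s\le CT^2Y_s.$$
For $s<l\le i$, (17) gives $|f|\le\mu_l+1\le2y_l\le2^{1-s}y_s|z|$ on $E_l$. So the subharmonic function
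$$w(z)=\ln_+\big|2^{s-1}f(z)/(y_sz)\big|$$
vanishes on these $E_l$. Its maximum on $|z|=2^{i+4}$ is at most $Y_i$. Its maximum on $|z|=2^{s+4}$ is at least $Y_s-\ln(32y_s)\ge Y_s/2$, provided $C_0$ is large in terms of $T$.

Join a point of $K_l$ at which $a_l^\pm$ is attained to a point of $K_{l+1}$ at which $b_{l+1}^\pm$ is attained. This segment lies in $K_l$ and meets every circle of radius $\rho\in[2^l,2^{l+1}]$. Along it,
$$\pm\arg z\ge\min(a_l^\pm,b_{l+1}^\pm)\ge a_l^\pm-(b_l^\pm-b_{l+1}^\pm).$$
Hence $\pi/\theta(\rho)\ge\gamma_l-(b_l-b_{l+1})$ for such $\rho$. The subtracted terms sum to at most $\pi$, so (15) gives
$$Y_i\ge cY_s\,2^{\gamma_s+\dots+\gamma_{i-1}}.$$
(For $i-s\le5$ this follows from $Y_i\ge Y_s$.) Now (6) and $\gamma_l\ge1/2$ yield (19).

(iii) Let $i$ be inactive, and assume (18) for all smaller indices. Let $a$ be the first index with $J_a=J_i$. Then $a,\dots,a+T-1$ are active and less than $i$. If all of them were low, (19) would give
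$$Y_{a+T-1}\ge cT^{-2}2^{(T-1)/2}y_a\ge y_a\ge\mu_{a+T-1},$$
where $T$ is now fixed so large that the middle inequality holds. This contradicts $a+T-1$ being low. So one of these indices is high, and (18) for $i$ follows from step (i) and the monotonicity of $D_i$.

Thus (18) holds throughout, and (19) with $a=i=t$ proves the proposition. $\square$

PROOF OF THEOREM 1(2). A one-dimensional $V$ needs one step, so we may assume that $\Gamma$ exceeds a large absolute constant. Put $m=\lfloor\Gamma/2\rfloor$. By (5), $\Lambda_m$ has more than one point and
$$y(R_m)\ge m\ln(8R_m/\delta_m).$$
Let $\tau\ge0$ be the least index such that $j_\tau>m$ or $\tau=\lfloor\log_2R_m\rfloor$. For $i<\tau$ we have $K_i\supset\Lambda_m$, so $\tau\le i_*$. Moreover,
$$y_\tau\ge\tfrac13\,m\ln(8R_m/\delta_m). \tag{20}$$
This is clear if $\tau=\lfloor\log_2R_m\rfloor$. Otherwise $y_\tau>m$ and $d_m\le2^\tau\le R_m/2$, so that $8R_m/\delta_m\le16$.

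Form a sequence $Z$ by listing, in this order:

- the point $1$;
- the points of $Z_1,\dots,Z_t$ with $t=\tau-2$ (none if $\tau\le2$);
- $\mu=\lfloor m/12\rfloor$ Fekete points of a segment of length $\delta_m$ in $\Lambda_m$.

By (16), a point of $Z_i$ has a number $N\le1+j_i/12$. Since $j_i\ge24T$ when $Z_i\ne\emptyset$, this gives $3N-2\le j_i$. A point of the last group has $N\le1+m/6$, so $3N-2\le m$. Thus $Z$ is admissible.

Let $p_0\in\pi_k$ satisfy $|p_0|\le\varepsilon$ on $Z$. By Lemma 5, it suffices to show that $k\ge cm$. Put
$$p=(p_0/\varepsilon)^{C_0+2},\qquad f(z)=\frac{z\,(p(z)-p(1))}{4(z-1)}.$$
For $|z|\ge2$ we have $|f|\le(|p|+1)/2$. Also $|f'(0)|\ge(e^{(C_0+2)L}-1)/4\ge e^{C_0L}$. Proposition 3 therefore gives
$$\max_{|z|=4R_m}\ln|p|\ge cy_\tau.$$
For $\tau\le2$ the same follows from the value $p(0)$.

If $\deg p\ge\mu$, we are done. Otherwise, Lagrange interpolation gives $|p|\le\mu$ on the chosen segment. The Bernstein–Walsh inequality and (20) then yield
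$$cm\ln(8R_m/\delta_m)\le\ln m+\deg p\cdot\ln(22R_m/\delta_m).$$
As $m$ is large, $\deg p\ge cm$. Since $\deg p\le(C_0+2)k$, the theorem is proved. $\square$

## 6 Consequences and examples

Theorem 1 extends (3) to all coercive operators. Below, $d_j,R_j,\delta_j$ refer to $\Lambda_j(B)$.

**Corollary 1** *Let $B$ be bounded and coercive, and let $0<\varepsilon\le1/e$. Let $\Lambda_l(B)$ and $\Lambda_m(B)$ be nonempty, and let $\Lambda_l(B)$ lie in a sector with vertex $0$ and opening $\alpha\le\pi$. Then*
$$k^*(B,\varepsilon)\le C\Big[m+\frac{(R_m/d_l)^{\pi/(2\pi-\alpha)}}{\ln(8R_m/\delta_m)}\Big(L+l+\sum_{j<l}\ln\frac{d_l}{d_j}\Big)\Big].$$

PROOF. Apply Theorem 1 with $L+l$ in place of $L$, which can only increase $k^*$. Let $a$ be the first index with $\rho_a\ge d_l$. By (6),
$$y_a\le L+l+\sum_{i<a}n_i\le L+2l+\sum_{j<l}\log_2(d_l/d_j).$$
For $i\ge a$ we have $j_i\ge l$, so $\gamma_i\le\pi/(2\pi-\alpha)$. Since $R_m\ge d_l$, it follows that $y(R_m)\le y_a(R_m/d_l)^{\pi/(2\pi-\alpha)}$. $\square$

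**Remark 3** Let $\dim H=\infty$. Since $L\le y(R_m)\le LR_1/d_1$, we have $k^*(B,\varepsilon)=o(L)$ as $\varepsilon\to0$ if and only if $\delta_m\to0$. This happens exactly when $B-\lambda I$ is compact for some $\lambda$.

Indeed, in that case $\delta_m\le2s_m(B-\lambda I)$. Conversely, suppose the sets $\Lambda_m(B)$ shrink to $\lambda$. Then Proposition 1 shows that the spectral subspaces of $\operatorname{Re}(B-\lambda I)$ and $\operatorname{Im}(B-\lambda I)$ outside $[-\delta_m,\delta_m]$ are finite-dimensional. So the compact perturbations of the identity considered in [2, 3] are, up to a scalar, the only coercive operators with superlinear convergence uniformly in $V$.

**Example.** Let $\Omega\subset\mathbb R^N$ be a bounded domain, and let $H=H_0^1(\Omega)$ with the inner product $\int_\Omega\nabla u\cdot\nabla\bar v$. For constants $\beta,q>0$ with $\omega:=\beta+\sqrt q\ge1$, let
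$$\langle Bu,v\rangle=\int_\Omega\big(\nabla u\cdot\nabla\bar v+\beta\,\partial_1u\,\bar v+q\,u\bar v\big).$$
This is the operator $-\Delta+\beta\partial_1+q$ preconditioned by the Laplacian. We show that, with constants depending only on $\Omega$,
$$k^*(B,\varepsilon)\asymp\begin{cases}(\omega L)^{N/(N+1)},&1\le L\le\omega^N,\\[2pt] L/\ln(1+L/\omega^N),&L\ge\omega^N.\end{cases} \tag{21}$$

Consider the parabolic segments
$$P_j(\beta,q)=\{1+qx+\mathrm i\beta x':x'^2\le x\le j^{-2/N}\}.$$
For a unit vector $u$ we have $\langle Bu,u\rangle=1+qx+\mathrm i\beta x'$ with $x=\|u\|_{L^2}^2$ and $x'^2\le x$. If $B_V$ is scalar and $\dim V=j$, then $1/x$ is at least the $j$th Dirichlet eigenvalue of $\Omega$. Hence $\Lambda_j(B)\subset P_j(C_\Omega\beta,C_\Omega^2q)$.

Conversely, fix a smooth function, compactly supported in the unit cube, with $x'\ne0$. Place scaled copies of it, or of its conjugate, in $j$ disjoint cubes of side $h\le c_\Omega j^{-1/N}$ in $\Omega$. This gives the points $1+qh^2x\pm\mathrm i\beta hx'$ of $\Lambda_j(B)$. By convexity, $\Lambda_j(B)\supset P_j(c_\Omega'\beta,c_\Omega''q)$. By Theorem 1, it remains to evaluate $\Gamma$ for the chain $P_j(\beta,q)$.

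Here $n_i=\infty$. For $i<i_*$, the extreme arguments on $|z|=2^i$ are attained on the parabola. With $\rho_*=\beta^2/q$, this gives
$$\cos(\alpha_i/2)\le2^{-i}+2^i/\rho_*,\qquad\sin(\alpha_i/2)\le(\rho_*/2^i)^{1/2}.$$
So the sum of $1-\gamma_i$ over $2^i\le\rho_*$ is bounded, and so is the sum of $\gamma_i-1/2$ over $2^i>\rho_*$. Therefore
$$y(R)\asymp L\min\big(R,\sqrt{R(1+\rho_*)}\big)\qquad(R<2^{i_*+1}).$$
Further, $\delta_m\asymp\beta m^{-1/N}+qm^{-2/N}$ and $R_m\asymp1+\delta_m$. By Remark 2,
$$\Gamma\asymp\min_m\Big\{m+\frac{L\,(1+\omega m^{-1/N})}{\ln(2+m^{1/N}/\omega)}\Big\},$$
since for the omitted $m$ the expression in braces is also at least $cy_{i_*}$. Minimizing gives (21).

For comparison, (1) uses only $\Lambda_1(B)$ and yields a count of order $\omega L$, while (2) gives no reduction during the first $c_\Omega\omega^N$ steps. For $N=2$ and fixed accuracy these orders are $\omega$ and $\omega^2$, whereas the true order is $\omega^{2/3}$.

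## 7 Conclusions

For a bounded coercive operator, the number of GMRES iterations needed uniformly over all Galerkin subspaces is given by (5) up to an absolute constant. The same holds for the CGM in the self-adjoint case. Consequently, no estimate valid for all Galerkin subspaces and all initial vectors can improve on (5) by more than an absolute factor.

The upper estimate holds on every subspace, and hence for every conforming finite element mesh. The lower estimate uses specially constructed, in general complex, subspaces, so a particular family of meshes may converge faster. Noncoercive operators, rounding errors and estimates depending on the initial vector, such as the sublinear ones in [2], are not covered.

## References

[1] Axelsson, O., Kaporin, I., On the sublinear and superlinear rate of convergence of conjugate gradient methods, *Numer. Algorithms* 25 (2000), 1–22.

[2] Axelsson, O., Karátson, J., On the rate of convergence of the conjugate gradient method for linear operators in Hilbert space, Report 0102, University of Nijmegen, 2001.

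[3] Axelsson, O., Karátson, J., Mesh independent superlinear PCG rates via compact-equivalent operators, *SIAM J. Numer. Anal.* 45 (2007), 1495–1516.

[4] Axelsson, O., Lindskog, G., On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986), 499–523.

[5] Beckermann, B., Image numérique, GMRES et polynômes de Faber, *C. R. Math. Acad. Sci. Paris* 340 (2005), 855–860.

[6] Beckermann, B., Kuijlaars, A. B. J., Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001), 300–329.

[7] Blechta, J., Stability of linear GMRES convergence with respect to compact perturbations, *SIAM J. Matrix Anal. Appl.* 42 (2021), 436–447.

[8] Bourin, J.-C., Compressions and pinchings, *J. Operator Theory* 50 (2003), 211–220.

[9] Chen, C., Epperly, E. N., Mahoney, M. W., Meyer, R. A., Urschel, J., A new angle on matrix-vector complexity, arXiv:2611.31955.

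[10] Choi, M.-D., Kribs, D. W., Życzkowski, K., Higher-rank numerical ranges and compression problems, *Linear Algebra Appl.* 418 (2006), 828–839.

[11] Crouzeix, M., Greenbaum, A., Update to: Spectral sets: numerical range and beyond, arXiv:2609.22460.

[12] Embree, M., How descriptive are GMRES convergence bounds?, arXiv:2209.01231.

[13] Francesconi, F., Karátson, J., Lados, B., Rowlett, J., Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues, arXiv:2610.14946.

[14] Furtado, S., Johnson, C. R., Spectral variation under congruence, *Linear Multilinear Algebra* 49 (2001), 243–259.

[15] Greenbaum, A., Gurvits, L., Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.* 15 (1994), 348–358.

[16] Greenbaum, A., Pták, V., Strakoš, Z., Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.* 17 (1996), 465–469.

[17] Hansmann, M., An eigenvalue estimate and its application to non-selfadjoint Jacobi and Schrödinger operators, *Lett. Math. Phys.* 98 (2011), 79–95.

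[18] Hayman, W. K., *Subharmonic Functions*, Vol. 2, Academic Press, 1989.

[19] Joubert, W., A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, *SIAM J. Sci. Comput.* 15 (1994), 427–439.

[20] Li, C.-K., Poon, Y.-T., Sze, N.-S., Condition for the higher rank numerical range to be non-empty, *Linear Multilinear Algebra* 57 (2009), 365–368.

[21] Li, C.-K., Sze, N.-S., Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, *Proc. Amer. Math. Soc.* 136 (2008), 3013–3023.

[22] Moret, I., A note on the superlinear convergence of GMRES, *SIAM J. Numer. Anal.* 34 (1997), 513–516.

[23] Nevanlinna, O., *Meromorphic Functions and Linear Algebra*, Fields Institute Monographs 18, AMS, 2003.

[24] Spillane, N., Szyld, D. B., Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating, arXiv:2504.05723.

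[25] Warschawski, S. E., On conformal mapping of infinite strips, *Trans. Amer. Math. Soc.* 51 (1942), 280–335.

[26] Woerdeman, H. J., The higher rank numerical range is convex, *Linear Multilinear Algebra* 56 (2008), 65–67.
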